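# Global Convergence of a Third Order Newton-Type Method Free of Bilinear Operators for a Class of Gradient Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a global convergence theorem for the third order method of Kou, Li and Wang, whose first step is a Newton step taken backwards. Let $F$ be the gradient of a function on an open convex subset of a Euclidean space. Suppose that this function has a positive definite Hessian, blows up at the boundary and satisfies a three-point reflection inequality. If $F$ has a zero, the method converges to it from every point of the domain, without damping, line search or regularization. The result extends to Hilbert spaces under uniform bounds on $F'$ near a level set. We verify the hypotheses for a family of nonlinear matrix equations and for a class of market equilibrium equations, and a dual version covers $e^X=C$ for symmetric matrices. For $C^3$ functions with positive derivative on the real line, the inequality is equivalent to a nonpositive Schwarzian derivative. The theorem is false for the methods of Newton, Chebyshev and Halley, and for every other member of the natural one-parameter family of third order two-step methods.

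**Keywords:** Newton type methods; third order; global convergence; nonlinear matrix equations; Schwarzian derivative

## 1. Introduction

The third order methods of Halley and Chebyshev for an equation $F(x)=0$ require the bilinear operator $F''$. The method of Kou, Li and Wang [1],

$$
y_n=x_n+F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n), \tag{1}
$$

reaches the same order with two values of $F$ and one $LU$ decomposition. It differs from the classical two-point Newton method only in the sign of the first step.

The semilocal convergence of (1) was studied in [2], and then by Amat, Busquier, Bermúdez and Magreñán [3] under centered hypotheses. These results need a small initial Newton step, and they treat the sign "+" as an obstacle, since $y_n$ moves away from the solution. Nevertheless, it is remarked in [3], on the basis of the dynamical study [4], that (1) appears to fail on smaller regions than the two-point Newton method.

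Global results for Newton-type methods with full steps are scarce. In one variable, Halley's method converges monotonically when the Schwarzian derivative is negative [5,6]; see also [7]. The recent matrix version of this theory [8] is local. In several variables, Newton's method converges globally for order-convex operators with nonnegative inverse derivative [9], and for convex potentials satisfying a third derivative inequality that excludes $-\log x$ [10]. General globally convergent schemes control the step by damping [11] or, as in the third order method of [12], by regularization. We know of no global convergence theorem for (1).

The following computation suggests that there should be one. For $F(X)=C-X^{-1}$ on positive definite matrices, Newton's method gives $2X_0-X_0CX_0$, which need not be positive definite. Method (1) gives

$$
Y_0=X_0CX_0,\qquad X_1=C^{-1},
$$

whatever $X_0$ is. Behind this is the symmetry $P\mapsto XP^{-1}X$ of the cone, which underlies the self-scaled barriers of Nesterov and Todd [13]. One-sided versions of their properties are known for hyperbolic barriers [14].

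In this paper we turn that symmetry into an inequality for a general convex potential, and we show that the inequality makes (1) globally convergent. The hypotheses are of a different kind from those of [2,3]. They require $F$ to be a gradient, but they impose no smallness condition and no restriction on the starting point. We do not treat the variant of (1) with divided differences.

Section 2 contains the main theorem. Section 3 applies it to nonlinear systems and matrix equations of arbitrary size. Section 4 identifies the hypothesis in one variable and shows that the sign "+" is essential. Section 5 gives an example in which Halley's method leaves the domain while (1) converges.

## 2. Global Convergence Using a Reflection Inequality

Let $E$ be a real Hilbert space, $\Omega\subset E$ an open convex set, $f\in C^2(\Omega)$ and $F=\nabla f$. We will use the following notations:

$$
\begin{aligned}
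D_f(p,x)&=f(p)-f(x)-\langle F(x),p-x\rangle,\\
\Psi_f(x;p,q)&=D_f(p,x)+D_f(q,x)+\langle F'(x)(p-x),q-x\rangle .
\end{aligned}
$$

Both expressions are linear in $f$ and vanish when $f$ is affine. If $f$ is convex, then $D_f\ge0$. We say that $f$ satisfies the *reflection inequality* if

$$
\inf_{q\in\Omega}\Psi_f(x;p,q)\le0\qquad\text{for all }x,p\in\Omega. \tag{2}
$$

To check (2), it suffices to exhibit one suitable "reflection" $q$ of $p$ through $x$. For a quadratic $f$ on $E$, the point $q=2x-p$ gives $\Psi_f=0$.

**Theorem 1.** *Assume that*

- *(H1) $F'(x)$ is positive definite, with bounded inverse, for every $x\in\Omega$.*
- *(H2) $f(x)\to+\infty$ as $x$ tends to any point of $\partial\Omega$ (no condition if $\Omega=E$).*
- *(H3) $f$ satisfies (2).*
- *(H4) $F$ has a zero $x^*\in\Omega$.*

*Then, for every $x_0\in\Omega$, all the points $y_n$, $x_n$ of method (1) belong to $\Omega$, and*

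$$
f(x_{n+1})\le f(x_n)-D_f(y_n,x_n). \tag{3}
$$

*If $E$ has finite dimension, then $x_n\to x^*$. The same holds in infinite dimension provided that, for some $r,m,M>0$, every point $z$ at distance at most $r$ from $L=\{x\in\Omega: f(x)\le f(x_0)\}$ satisfies*

$$
z\in\Omega,\qquad mI\preceq F'(z)\preceq MI. \tag{4}
$$

*In both cases, if $F''$ exists and is Lipschitz continuous near $x^*$, then $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^3)$.*

**Proof.** By (H1), $f$ is strictly convex, so $x^*$ is its unique minimizer. For $x\in\Omega$ and $v\in E$, consider the convex function

$$
\psi_v(q)=D_f(q,x)+\langle F'(x)v,q-x\rangle,\qquad q\in\Omega .
$$

- *If $\psi_v$ is bounded below, then $x+v\in\Omega$.*

Let $\psi_v\ge-K$, with $K\ge0$. Take $t\in[0,1]$ such that $p=x+tv\in\Omega$. For every $q\in\Omega$,

$$
\Psi_f(x;p,q)=D_f(p,x)+(1-t)D_f(q,x)+t\psi_v(q)\ge D_f(p,x)-K .
$$

Hence (2) gives $D_f(p,x)\le K$. Thus $f$ is bounded above on the part of the segment $[x,x+v]$ that lies in $\Omega$. By (H2), the segment does not meet $\partial\Omega$.

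- *Both steps are well defined.*

Write $x=x_n$, $y=y_n$, $x_+=x_{n+1}$ and $u=y-x$. Since $F'(x)u=F(x)$,

$$
\psi_u(q)=f(q)-f(x)\ge f(x^*)-f(x).
$$

Therefore $y\in\Omega$. Next, put

$$
v=x_+-x=-F'(x)^{-1}\big(F(y)-F(x)\big). \tag{5}
$$

Then $\nabla\psi_v(q)=F(q)-F(y)$. So $\psi_v$ attains its minimum at $y$, and $x_+\in\Omega$.

- *The potential decreases.*

The symmetry of $F'(x)$ gives $\langle F'(x)v,u\rangle=\langle F(x),v\rangle$. Since $y$ minimizes $\psi_v$, we obtain

$$
f(x_+)-f(x)+D_f(y,x)=\Psi_f(x;x_+,y)=\min_{q\in\Omega}\Psi_f(x;x_+,q). \tag{6}
$$

The last term is nonpositive by (2). This proves (3), and in particular $x_n\in L$.

- *The sequence converges.*

In finite dimension, $L$ is closed by (H2). It is bounded because $f$ is convex with a unique minimizer. Hence $L$ is compact and (4) holds automatically.

We may therefore assume (4), and also that $\delta_n=\|y_n-x_n\|>0$, since otherwise $x_n=x^*$. With $t=\min(1,r/\delta_n)$, convexity and (4) give

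$$
D_f(y_n,x_n)\ge\frac1t\,D_f\big(x_n+t(y_n-x_n),x_n\big)\ge\frac m2\,\delta_n\min(\delta_n,r).
$$

By (3), the sum of the left-hand sides is at most $f(x_0)-f(x^*)$. Thus $\delta_n\to0$. The convex set $L$ contains $x_n$ and $x^*$, so

$$
m\|x_n-x^*\|\le\|F(x_n)\|\le M\delta_n\to0 .
$$

- *The order is three.*

Near $x^*$, Taylor's formula and (5) give

$$
v=-u-\tfrac12F'(x)^{-1}F''(x)[u,u]+O(\|u\|^3).
$$

Consequently,

$$
F(x_+)=F(x)+F'(x)v+\tfrac12F''(x)[v,v]+O(\|u\|^3)=O(\|u\|^3).
$$

Finally, $\|x_+-x^*\|\le\|F(x_+)\|/m$ and $\|u\|\le(M/m)\|x-x^*\|$. ∎

Identity (6) explains the role of the backward step. The point $y_n$ is the best reflection of $x_{n+1}$ through $x_n$, and (3) is exactly (2) for that pair of points.

Hypotheses (H1)–(H3) are unchanged when a linear function is added to $f$. Hence the theorem applies to every equation $F(x)=c$ with $c\in F(\Omega)$.

If $f$ is also standard self-concordant, with Newton decrement $\lambda_n$ at $x_n$, then $D_f(y_n,x_n)\ge\lambda_n-\log(1+\lambda_n)$ by [11, Section 4.1]. The undamped method (1) then achieves the decrease that is guaranteed for the damped Newton method.

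## 3. Equations That Satisfy the Hypotheses

Let $\mathbb S^n$ denote the real symmetric $n\times n$ matrices, with the trace inner product. Let $E\subset\mathbb S^n$ consist of the block diagonal matrices with prescribed block sizes, and let $\Omega$ be the set of positive definite elements of $E$. Blocks of size one give $E=\mathbb R^n$ and $\Omega=(0,\infty)^n$.

A linear map between such spaces is *positive* if it preserves positive semidefiniteness. A *Stieltjes function* is a function of the form

$$
\sigma(t)=b+\int_{[0,\infty)}\frac{d\mu(s)}{t+s},\qquad t>0,
$$

where $b\ge0$ and $\mu$ is a positive measure with $\int(1+s)^{-1}d\mu(s)<\infty$. Examples are $t^{-r}$ for $0\le r\le1$.

**Theorem 2.** *Let $C\in\Omega$. For $k=1,\dots,\ell$, let $T_k:E\to\mathbb S^{n_k}$ be a positive linear map, $B_k\succeq0$ a matrix in $\mathbb S^{n_k}$, and $\sigma_k$ a nonzero Stieltjes function. Assume that $B_k+T_k(I)\succ0$ for every $k$, and that $\sum_kT_k^*(I)\succ0$. Then*

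$$
F(X)=C-X^{-1}\Big(\sum_{k=1}^{\ell}T_k^*\big[\sigma_k\big(B_k+T_k(X^{-1})\big)\big]\Big)X^{-1} \tag{7}
$$

*has a unique zero in $\Omega$. For every $X_0\in\Omega$, method (1) remains in $\Omega$ and converges to this zero with order at least three.*

**Proof.** Put $N_k=B_k+T_k(X^{-1})$. Since $X^{-1}\succeq I/\|X\|$ in the spectral norm,

$$
N_k\succeq\frac{B_k+T_k(I)}{1+\|X\|}\succ0. \tag{8}
$$

The operator $F$ is the gradient of

$$
f(X)=\operatorname{tr}(CX)+\sum_k\operatorname{tr}\varphi_k(N_k),\qquad
\varphi_k(t)=\int_1^t\sigma_k=b_k(t-1)+\int\log\frac{t+s}{1+s}\,d\mu_k(s).
$$

Up to affine terms, $f$ is a positive combination, by sums and integrals, of functions of two types:

$$
h_1(X)=\operatorname{tr}T(X^{-1}),\qquad h_2(X)=\log\det\big(B+T(X^{-1})\big).
$$

Here $T=T_k$ and $B=B_k+sI$. The normalized integrands and their derivatives are $O(1/(1+s))$, locally uniformly in $X$. So $f$ is smooth and may be differentiated under the integral sign.

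Fix $X\in\Omega$ and use the coordinates $P=X^{1/2}(I+W)X^{1/2}$, with $W\in E$. Define the positive map

$$
\Phi(W)=N^{-1/2}\,T(X^{-1/2}WX^{-1/2})\,N^{-1/2},
$$

where $N=I$ for $h_1$ and $N=B+T(X^{-1})$ for $h_2$. In the second case $\Phi(I)\preceq I$. With $\widetilde W=(I+W)^{-1}-I$, we have

$$
h_1(P)-h_1(X)=\operatorname{tr}\Phi(\widetilde W),\qquad h_2(P)-h_2(X)=\log\det\big(I+\Phi(\widetilde W)\big).
$$

Since $\widetilde W=-W+W^2+O(\|W\|^3)$, both functions have first derivative $W\mapsto-\operatorname{tr}\Phi(W)$ at $X$. Their second derivatives are

$$
h_1''[W,V]=\operatorname{tr}\Phi(WV+VW),\qquad
h_2''[W,V]=\operatorname{tr}\Phi(WV+VW)-\operatorname{tr}\big(\Phi(W)\Phi(V)\big). \tag{9}
$$

- *Hypothesis (H3).*

We use the same reflection for all the terms:

$$
Q=XP^{-1}X=X^{1/2}(I+\widetilde W)X^{1/2}\in\Omega .
$$

Set $\alpha=\Phi(W)$ and $\beta=\Phi(\widetilde W)$, and note that $W\widetilde W=\widetilde WW=-(W+\widetilde W)$.

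For $h_1$, we have $D_{h_1}(P,X)=D_{h_1}(Q,X)=\operatorname{tr}(\alpha+\beta)$ and $h_1''[W,\widetilde W]=-2\operatorname{tr}(\alpha+\beta)$. Hence $\Psi_{h_1}(X;P,Q)=0$.

For $h_2$, the matrices $I+\alpha$ and $I+\beta$ are positive definite, being congruent to $B+T(Q^{-1})$ and $B+T(P^{-1})$. Moreover,

$$
\begin{aligned}
D_{h_2}(P,X)&=\log\det(I+\beta)+\operatorname{tr}\alpha,\\
D_{h_2}(Q,X)&=\log\det(I+\alpha)+\operatorname{tr}\beta,\\
h_2''[W,\widetilde W]&=-2\operatorname{tr}(\alpha+\beta)-\operatorname{tr}(\alpha\beta).
\end{aligned}
$$

The eigenvalues $\lambda_i$ of $(I+\alpha)(I+\beta)$ are positive. Adding the three lines, we obtain

$$
\Psi_{h_2}(X;P,Q)=\sum_i(\log\lambda_i-\lambda_i+1)\le0. \tag{10}
$$

By linearity, $\Psi_f(X;P,Q)\le0$.

- *Hypothesis (H1).*

For $h_2$ we need a trace form of Kadison's inequality [15]. Let $W=\sum_iw_i\Pi_i$ be the spectral decomposition of $W$, and put $R_i=\Phi(\Pi_i)\succeq0$. Since $\operatorname{tr}(R_iR_j)\ge0$ and $\sum_jR_j\preceq I$,

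$$
\operatorname{tr}\big(\Phi(W)^2\big)=\sum_{i,j}w_iw_j\operatorname{tr}(R_iR_j)\le\sum_{i,j}w_i^2\operatorname{tr}(R_iR_j)\le\operatorname{tr}\Phi(W^2).
$$

By (9), both types of function satisfy $h''[W,W]\ge\operatorname{tr}\Phi(W^2)\ge0$.

Suppose that $f''[W,W]=0$, and let $Z=X^{-1/2}W^2X^{-1/2}\succeq0$. No $\sigma_k$ vanishes, so $T_k(Z)=0$ for every $k$. Then $\operatorname{tr}\big(Z\sum_kT_k^*(I)\big)=0$, which forces $Z=0$ and $W=0$.

- *Hypotheses (H2) and (H4).*

The function $t\sigma_k(t)$ is nondecreasing, so $\varphi_k(t)\ge\sigma_k(1)\log t$ for all $t>0$. Therefore

$$
f(X)\ge\operatorname{tr}(CX)+\sum_k\sigma_k(1)\log\det N_k. \tag{11}
$$

Let $X$ tend to a point of $\partial\Omega$. By (8), the eigenvalues of all the $N_k$ stay away from zero. Also,

$$
\sum_k\operatorname{tr}N_k\ge\operatorname{tr}\Big(X^{-1}\sum_kT_k^*(I)\Big)\to\infty .
$$

Thus (11) gives (H2).

Finally, (8) and (11) give $f(X)\ge\operatorname{tr}(CX)-K\log(1+\|X\|)-K'$ for some constants $K,K'$. This tends to $+\infty$ with $\|X\|$. So $f$ has a minimizer in $\Omega$, and Theorem 1 applies. ∎

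No commutativity is required between $X_0$ and the data. Two particular cases of (7), with $E=\mathbb S^n$, are

$$
\begin{aligned}
F(X)&=C-X^{-1}+\sum_kc_k(X+G_k)^{-1}, && G_k\succeq0,\quad c_k>0,\quad \textstyle\sum_kc_k<1,\\
F(X)&=C-X^{-1}\Big(\sum_kG_k^{1/2}\big(G_k^{-1/2}XG_k^{-1/2}\big)^{r_k}G_k^{1/2}\Big)X^{-1}, && G_k\succ0,\quad 0\le r_k\le1 .
\end{aligned}
$$

Both use $T_k(Z)=G_k^{1/2}ZG_k^{1/2}$. For the first, take $B_k=I$ and $\sigma_k(t)=c_k/t$, add a term with $T=\mathrm{id}$, $B=0$ and $\sigma(t)=(1-\sum_kc_k)/t$, and apply the Woodbury identity. For the second, take $B_k=0$ and $\sigma_k(t)=t^{-r_k}$. In each case the method must be applied to $F$ in the form displayed.

The same reflection covers the equilibrium equations of a Fisher market in which buyer $i$ has constant elasticity of substitution $1+s_i$. Their convex potential is well known [16].

**Corollary 1.** *Let $c_j,b_i>0$ and $0<s_i\le1$, and let $(a_{ij})$ be a nonnegative matrix with no zero row or column. Then*

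$$
F_j(x)=c_j-\sum_ib_i\,\frac{a_{ij}\,x_j^{-s_i-1}}{\sum_la_{il}\,x_l^{-s_i}},\qquad j=1,\dots,n,
$$

*has a unique zero in $(0,\infty)^n$. From every positive starting point, method (1) converges to it with order at least three.*

**Proof.** The potential is $f(x)=\langle c,x\rangle+\sum_ib_ih_i(x)$, where $h_i(x)=s_i^{-1}\log\sum_la_{il}x_l^{-s_i}$. It tends to $+\infty$ at the boundary and at infinity, which gives (H2) and (H4).

Fix $x$ and $i$, and put $s=s_i$. Let $\mathbb E$ denote the average with probabilities $\pi_l$ proportional to $a_{il}x_l^{-s}$. In the coordinates $p_l=x_l(1+w_l)$,

$$
h_i'[w]=-\mathbb E w,\qquad h_i''[w,v]=\mathbb E(wv)+s\operatorname{Cov}(w,v).
$$

Since no column is zero, (H1) follows.

Now write $p_l=x_le^{\xi_l}$ and take $q_l=x_le^{-\xi_l}$. Define

$$
V_s=\mathbb E e^{s\xi}\,\mathbb E e^{-s\xi}-1=\sum_{j,l}\pi_j\pi_l\big(\cosh s(\xi_j-\xi_l)-1\big).
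$$

The power series of $\cosh$ gives $V_s\le s^2V_1$. For $w=e^\xi-1$ and $v=e^{-\xi}-1$, we have $wv=-(w+v)$ and $\operatorname{Cov}(w,v)=-V_1$. Hence

$$
\Psi_{h_i}(x;p,q)=s^{-1}\log(1+V_s)-sV_1\le0 .
$$

This proves (H3). ∎

Legendre duality provides another source of examples, this time defined on the whole space.

**Theorem 3.** *Let $U$ be an open convex subset of a Euclidean space $E$. Let $g\in C^2(U)$ have a positive definite Hessian, and assume that $\nabla g$ maps $U$ onto $E$ and that $\Psi_g\ge0$ on $U^3$. Put $F=(\nabla g)^{-1}$. Then, for every $c\in U$ and every $x_0\in E$, method (1) applied to $F(x)-c$ converges to the solution.*

**Proof.** The operator $F$ is the gradient of $f(x)=\langle x,F(x)\rangle-g(F(x))$. It satisfies $F'(x)=g''(F(x))^{-1}$ and

$$
D_f(p,x)=\langle F(p)-F(x),p-x\rangle-D_g\big(F(p),F(x)\big).
$$

Apply this identity with $p=x_+$ and with $p=y$. By (5), $x_+-x=-g''(F(x))(F(y)-F(x))$, and we obtain

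$$
\Psi_f(x;x_+,y)=-\Psi_g\big(F(x);F(x_+),F(y)\big)\le0 .
$$

Thus (6) yields (3) for the potential $f-\langle c,\cdot\rangle$. Since $\Omega=E$, the iterates are always defined. The convergence part of the proof of Theorem 1 uses (H3) only through (3), so it applies unchanged. ∎

For example, let $g_s(Z)=-\log\det(Z+sI)$ on the positive definite cone, with $s\ge0$. Put $N=Z+sI$, $\alpha=N^{-1/2}(P-Z)N^{-1/2}$ and $\beta=N^{-1/2}(Q-Z)N^{-1/2}$. As in (10),

$$
\Psi_{g_s}(Z;P,Q)=\operatorname{tr}(\alpha+\beta+\alpha\beta)-\log\det\big((I+\alpha)(I+\beta)\big)\ge0 .
$$

The function $g(Z)=\operatorname{tr}(Z\log Z-Z)$ has $\nabla g=\log$ and $g''=\int_0^\infty g_s''\,ds$. Since $\Psi_g$ depends only on $g''$, and linearly, we get $\Psi_g\ge0$. Hence, for $C\succ0$, method (1) solves $e^X=C$ in $\mathbb S^n$ from every symmetric $X_0$.

## 4. The Scalar Case and the Sign of the First Step

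In one variable, the reflection inequality reduces to a classical condition. Recall that the Schwarzian derivative $SF=F'''/F'-\frac32(F''/F')^2$ is nonpositive if and only if $(F')^{-1/2}$ is convex. The comparison with an osculating hyperbola used below comes from the geometry of Halley's method [5,7].

**Theorem 4.** *Let $F=f'\in C^3(\mathbb R)$, with $F'>0$. The following statements are equivalent.*

- *(a) $SF\le0$ on $\mathbb R$.*
- *(b) $f$ satisfies (2).*
- *(c) For every $c\in F(\mathbb R)$ and every $x_0\in\mathbb R$, method (1) applied to $F-c$ converges monotonically to the solution.*

**Proof.** Fix $x$ and write

$$
G(t)=\frac{F(x+t)-F(x)}{F'(x)}=t+at^2+bt^3+o(t^3).
$$

Then $SF(x)=6(b-a^2)$. With $u=(F(x)-c)/F'(x)$, the method reads $y=x+u$, $x_+=x-G(u)$.

Assume (a). The convex function $(G')^{-1/2}$ lies above its tangent $1-at$. Integrating the resulting bound for $G'$ gives

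$$
|G(t)|\le\frac{|t|}{1-at}\qquad\text{whenever }at<1. \tag{12}
$$

- *(a) implies (b).*

By (12), $D_f(x+t,x)\le F'(x)\,\rho(t)$ for $at<1$, where

$$
\rho(t)=\int_0^t\frac{\tau\,d\tau}{1-a\tau},
$$

which equals $-t/a-a^{-2}\log(1-at)$ if $a\ne0$. Let $p=x+t$ and $q=x+t'$.

If $at<1$, choose $t'=-t/(1-at)$. Then $at'<1$ and $\rho(t)+\rho(t')+tt'=0$, so $\Psi_f(x;p,q)\le0$.

If $at\ge1$, let $at'\to-\infty$. Then $\rho(t')+tt'=(t-1/a)t'-a^{-2}\log(1-at')\to-\infty$, so the infimum in (2) is $-\infty$.

- *(a) implies (c).*

By symmetry, suppose that $e=x-x^*>0$, so that $u=-G(-e)>0$. We have $1/u\ge1/e+a$. This follows from (12) if $1+ae>0$, and it is trivial otherwise. In particular $au<1$, and (12) gives

$$
0<G(u)\le\frac1{1/u-a}\le e .
$$

Thus $x^*\le x_+<x$. The iterates converge monotonically to a fixed point of the iteration, which can only be $x^*$.

- *Each of (b) and (c) implies (a).*

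For small $u>0$, take $c=F(x)-F'(x)u\in F(\mathbb R)$. Then $x^*=x+G^{-1}(-u)<x$, and Taylor expansions give

$$
x_+-x^*=2(a^2-b)u^3+o(u^3),\qquad
\frac{\Psi_f(x;x_+,y)}{F'(x)}=\tfrac12(b-a^2)u^4+o(u^4).
$$

If $b>a^2$, the first formula contradicts (c). The second contradicts (b), because $y$ minimizes $\Psi_f(x;x_+,\cdot)$. ∎

In particular, (1) inverts from any starting point the distribution function of every positive, $C^2$, log-concave density on $\mathbb R$, and that of the Cauchy density.

Convexity of $f$ alone does not suffice. For $F=\operatorname{arcsinh}$ we find $x_+\sim-x\log\log|x|$ as $|x|\to\infty$, so distant starting points diverge.

We now turn to the sign. With $u=F'(x)^{-1}F(x)$, consider the schemes

$$
x_+=x-F'(x)^{-1}\big(\alpha F(x)+\beta F(x+\theta u)\big).
$$

Taylor's formula shows that such a scheme has order three for all smooth $F$ exactly when $\alpha+\beta(1+\theta)=1$ and $\beta\theta^2=1$. This leaves the family

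$$
x_+=x-u-\theta^{-2}F'(x)^{-1}\big(F(x+\theta u)-(1+\theta)F(x)\big),\qquad\theta\ne0. \tag{13}
$$

The value $\theta=1$ gives (1), and $\theta=-1$ gives the two-point Newton method. The range $-1\le\theta<0$ is the family of Ezquerro and Hernández [17]. For $\theta=0$ we take the limit, which is Chebyshev's method.

**Theorem 5.** *Apply (13) to $F=\arctan$, which satisfies (H1)–(H4). For $\theta=1$, the iterates converge to $0$ from every $x_0\in\mathbb R$. For each $\theta\ne1$, we have $|x_n|\to\infty$ whenever $|x_0|$ is large enough.*

**Proof.** The function $(F')^{-1/2}=\sqrt{1+x^2}$ is convex. So Theorem 4 gives (H3) and the statement for $\theta=1$.

The iteration is odd, so it is enough to study $x\to+\infty$. Then $u\sim\frac\pi2x^2$. For $\theta\ne0$, we get $x_+=-\big(\frac\pi2\kappa+o(1)\big)x^2$, where

$$
\kappa=\frac{\theta-1}{\theta}\quad(\theta>0),\qquad\kappa=\frac{(\theta+1)(\theta-2)}{\theta^2}\quad(\theta<0).
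$$

This constant vanishes only for $\theta=\pm1$. For $\theta=-1$, we have $\arctan x+\arctan(x-u)=-1/x+O(x^{-2})$, whence $x_+=2x+O(1)$. For $\theta=0$, we have $x_+=x-u+xu^2/(1+x^2)\sim\frac{\pi^2}4x^3$.

In every case with $\theta\ne1$, it follows that $|x_+|\ge\frac32|x|$ for large $|x|$. ∎

Hence (1) is the only member of (13) for which Theorem 1 is true. Under (H1)–(H4), this gives a precise form to the dynamical observation of [3,4].

## 5. Numerical Example

In one variable, Halley's method is also globally convergent when $SF<0$. The next example shows that, unlike (1), it does not keep this property under (H1)–(H4) in higher dimension.

On $(0,\infty)^3$ we consider $F=\nabla f$, where

$$
f(x)=x_1+2x_2+132x_3-25\log x_1-10\log x_2+9\log\Big(\frac1{x_1}+\frac1{x_2}+\frac1{x_3}\Big).
$$

This is (7) with $C=\operatorname{diag}(1,2,132)$ and $B_k=0$. The maps $T_k(Z)$ are $Z_{11}$, $Z_{22}$ and $\operatorname{tr}Z$, and the functions $\sigma_k(t)$ are $25/t$, $10/t$ and $9/t$. The solution is $x^*\approx(25.02,\ 5.059,\ 0.06711)$.

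At the starting point $x=(1,1,1)$ we have $F(x)=(-27,-11,129)$ and $u=F'(x)^{-1}F(x)=(0,1,26)$, with

$$
F'(x)=\begin{pmatrix}30&-1&-1\\-1&15&-1\\-1&-1&5\end{pmatrix},\qquad
A:=F'(x)-\tfrac12F''(x)[u,\cdot]=\begin{pmatrix}12&7&-18\\7&14&-19\\-18&-19&169\end{pmatrix}.
$$

The Newton point is $x-u=(1,0,-25)$, where $F$ is not defined. So both Newton's method and the two-point Newton method break down.

Halley's method gives $x-A^{-1}F(x)\approx(2.842,\,-0.068,\,0.313)$. Its second component is exactly $-184210/2709239$, so this point is also outside the domain.

Method (1) starts with $y_0=(1,2,27)$ and produces the following iterates, rounded to three significant digits.

| $n$ | first component | second component | third component |
|---|---|---|---|
| 0 | 1 | 1 | 1 |
| 1 | 1.06 | 0.523 | 0.317 |
| 2 | 5.39 | 0.789 | 0.281 |
| 3 | 22.2 | 1.38 | 0.144 |
| 4 | 25.0 | 4.21 | 0.0800 |
| 5 | 25.0 | 5.06 | 0.0671 |

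In the first iteration $f$ decreases by about $79.6$, while (3) guarantees about $78$. By Theorem 2, method (1) converges to $x^*$ from every other positive starting point as well.
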